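\documentclass[aoas,preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage[numbers]{natbib}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\def\eps{\varepsilon}
\def\mE{\mathrm{E}}
\def\Var{\operatorname{Var}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\cH{\mathcal{H}}
\def\cW{\mathcal{W}}
\def\one{\mathbf{1}}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{One-Armed Bandit with Dependent Incomes: the Constant $\pi/4$ and the Limits of Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{One-Armed Bandit with Dependent Incomes}

\begin{abstract}
For independent Gaussian incomes with variance $D$, the minimax risk of the one-armed bandit with horizon $N$ is asymptotic to $r(DN)^{1/2}$, where numerically $r\approx0.37$. Kolnogorov observed that the central limit theorem for batch totals carries this value over to a wide class of processes. We determine how much independence this requires. Let the successive incomes of the unknown action be Gaussian and $k$-wise independent, and fully independent outside an initial segment whose share of the horizon tends to zero slowly enough. Then the central limit theorem holds, but the scaled minimax risk tends to $\pi/4$ for $k=2,3$. It tends to $r$ for $k\ge4$.

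The value $\pi/4$ is approached by batch strategies with a random threshold whose distribution function is $\sin^2u$. If the mean is separated from zero, these strategies need only the means and variances of the cumulative incomes. For two unknown actions with uncorrelated incomes and separated means, the minimax risk divided by $N^{1/2}$ tends to $\frac\pi4(D_1^{1/2}+D_2^{1/2})$ as first $N\to\infty$ and then the separation tends to zero.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In the one-armed bandit problem a gambler makes $N$ moves, choosing each time between an action with a known mean income and an action with an unknown one. In the interpretation of Kolnogorov~\cite{K19}, the actions are two methods of data processing, and the method is revised after each batch of data. We ask how far the minimax value computed in~\cite{K19} extends beyond independent incomes, and what replaces it when it fails.

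The $n$-th application of the second action brings the income $\eta_n$, at whatever move it is made. Let $P$ be the law of $(\eta_1,\dots,\eta_N)$, let $m$ be the common mean of these incomes, and put $X_n=\eta_1+\dots+\eta_n$. The incomes of the first action have a known distribution with zero mean and are independent of each other and of $\{\eta_n\}$, so they serve only as a source of randomization. A strategy $\sigma$ may use the whole history and independent randomization. Let $\tau$ be the total number of applications of the second action. The event $\{\tau\le n\}$ is determined by $\eta_1,\dots,\eta_n$ and the randomization. The loss function and the minimax risk on a class $\cP$ of laws are
\begin{equation}\label{a1}
L_N(\sigma,P)=Nm^+-\mE X_\tau,\qquad
R_N^M(\cP)=\inf_\sigma\sup_{P\in\cP}L_N(\sigma,P),
\end{equation}
where $m^\pm=\max(\pm m,0)$.

Let $\Theta_{N,c}$ consist of the laws of independent Gaussian incomes with variance $D$ and $|m|\le c(D/N)^{1/2}$. The Gaussian minimax constant is
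\begin{equation}\label{a2}
r=\sup_{c>0}\,\liminf_{N\to\infty}\,(DN)^{-1/2}R_N^M(\Theta_{N,c}).
\end{equation}
Its numerical value $r\approx0.37$ is given in~\cite{K19}; see also~\cite{K15}. Our proofs do not use this value. The batch strategies of~\cite{K19} are called universal there, on the ground that for many processes the batch totals have the same means and variances and are nearly Gaussian. The incomes in~\cite{K19} are independent, but this reasoning refers to independence only through those properties. We therefore take them as definitions.

Fix $C,D>0$ and let $\cU_N$ be the class of all laws with $|m|\le C$ and
\begin{equation}\label{a3}
\mE X_n=mn,\qquad \Var X_n\le Dn,\qquad n=1,\dots,N.
\end{equation}
Call a sequence of classes $\cP_N\subset\cU_N$ \emph{asymptotically Gaussian} if, along every subsequence of laws $P_N\in\cP_N$ with means $m_N=O(N^{-1/2})$, the finite-dimensional distributions of
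\[
(DN)^{-1/2}\bigl(X_{\lceil Nt\rceil}-m_N\lceil Nt\rceil\bigr),\qquad 0<t\le1,
\]
converge to those of the standard Wiener process $W(t)$. The condition is vacuous if the means are separated from zero.

Our principal example is the class $\cG_N^k(\delta)$, $k\ge2$, defined by three requirements:
\begin{itemize}
\item each $\eta_n$ is Gaussian with variance $D$ and mean $m$, where $|m|\le C$;
\item any $k$ of the incomes are independent;
\item the incomes with $n>\delta N$ are mutually independent and independent of the earlier ones.
\end{itemize}
If $\delta_N\to0$, the classes $\cG^k_N(\delta_N)$ are asymptotically Gaussian, because the initial segment contributes only $o(N)$ to the variance of a total. We prove that if $\delta_N\to0$ slowly enough, then
\begin{equation}\label{a4}
\lim_{N\to\infty}(DN)^{-1/2}R_N^M\bigl(\cG_N^k(\delta_N)\bigr)=
\begin{cases}\pi/4,& k=2,3,\\ r,& k\ge4.\end{cases}
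\end{equation}
Moreover, $\pi/4$ is an upper bound for every asymptotically Gaussian sequence of classes. So it is exactly what means, variances and the central limit theorem can guarantee, and it is about twice the Gaussian value.

The extra loss comes from distant means, $|m|\gg N^{-1/2}$. Under pairwise independence a profitable action can imitate an unprofitable one for about $N^{1/2}$ steps with probability of order $N^{-1/2}$. The central limit theorem does not see such an event, yet it costs an amount of order $N^{1/2}$. A single law can imitate many negative means, each for its own length of time. The constant $\pi/4$ comes from the best such combination.

The closest earlier results concern independent incomes. Adusumilli~\cite{Adu} showed that the Gaussian description of the optimal risk holds in parametric and nonparametric models with means of order $N^{-1/2}$. Diffusion limits for a broad class of strategies were obtained in~\cite{KW}. A finite variance of independent incomes suffices for losses of the same order as in the sub-Gaussian case~\cite{BCL}. For dependent incomes, orders of growth under mixing conditions were found in~\cite{ZBC}. Fan and Glynn~\cite{FG} showed that strategies optimized for independent incomes can deteriorate under serial dependence, and identified an early bad run of the best action as the cause of large losses. Our example uses this mechanism against all strategies, without changing any three-dimensional marginal. The question of what a weak convergence assumption alone can guarantee was posed for tests by M\"uller~\cite{Mul}. Random walks with $k$-wise independent steps were studied in~\cite{BKR,Nar}; in~\cite{Nar} the cases $k=3$ and $k=4$ are separated by the size of the maximum of the walk. We know of no earlier exact minimax constant for a bandit under limited independence.

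The article is organized as follows. Section~\ref{up} constructs the strategy and proves the upper bound $\pi/4$. Section~\ref{low} proves the matching lower bound for Gaussian and for Bernoulli incomes. Section~\ref{mom} shows that a moment bound of any order $p>2$ on the cumulative incomes restores the constant $r$, which completes the proof of~\eqref{a4}. Section~\ref{two} treats two unknown actions, and Section~\ref{disc} contains a discussion. In Sections~\ref{up}--\ref{mom} we rescale the incomes so that $D=1$.

\section{Batch Strategy with a Random Threshold}\label{up}

As in~\cite{K19}, we pass to the unit horizon. For $0<t\le1$ put
\[
w=N^{1/2}m,\qquad n(t)=\lceil Nt\rceil,\qquad v(t)=N^{1/2}X_{n(t)}/n(t),
\]
and $x(t)=tv(t)$, $z(t)=x(t)-wt$, $x(0)=0$. By~\eqref{a3},
\begin{equation}\label{b1}
\mE v(t)=w,\qquad \Var v(t)\le 1/t,\qquad \mE z(t)^2\le t.
\end{equation}

Let $\cT\subset(0,1]$ be the union of a geometric progression and a finite set containing~$1$. A \emph{batch rule} $T$ is the smallest $t\in\cT$ at which an event $E_t$ occurs. Here $E_1$ is the sure event, and each $E_t$ is a condition, the same for all $N$, on finitely many values $x(s)$, $s\le t$, and finitely many independent randomizing variables. For the rules below only finitely many $E_t$ occur, because $v(t)$ is constant on $(0,1/N]$. The corresponding strategy applies the second action $\tau=n(T)$ times and then the first action. It observes only the totals of $O(\ln N)$ batches.

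We have $|N^{-1/2}X_\tau-x(T)|\le N^{-1}\max_{\cT}|v(t)|$. The maximum is over $O(\ln N)$ distinct variables, each with $\mE|v(t)|\le(C+1)N^{1/2}$. Hence, uniformly on $\cU_N$,
\begin{equation}\label{b2}
\begin{gathered}
N^{-1/2}L_N(\sigma,P)=l(T)-\mE z(T)+o(1),\\
\text{where}\quad l(T)=w^+\mE(1-T)+w^-\mE T.
\end{gathered}
\end{equation}
Wald's identity may fail for dependent incomes, so the term $\mE z(T)$ must be estimated.

\begin{Lemma}\label{L21}
Consider a batch rule and a sequence of laws $P_N\in\cU_N$.

(a) If $\Pr(T=1)\to1$ or $\mE T\to0$, then $\mE z(T)\to0$.

(b) Let $w_N\to w$ be finite, and let the finite-dimensional distributions of $x$ converge to those of $wt+W(t)$. Suppose that the boundary of each $E_t$ has probability zero for the limiting process, and that $\Pr(E_t)\le p_t$ for all $N$, where $\sum_{\cT}p_t<\infty$. Then $N^{-1/2}L_N$ converges to the value of $l(T)$ for the limiting process.
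\end{Lemma}

\begin{proof}
The terms of $\mE z(T)=\sum_{\cT}\mE[z(t);T=t]$ are bounded in absolute value by the summable sequence $t^{1/2}$, so we may pass to the limit term by term. Since $\mE z(t)=0$, each term is also bounded by $(\Pr(T=t)\Pr(T\ne t))^{1/2}$. This proves~(a).

In case~(b) the bounds $p_t$ hold for the limiting process too, so $T$ is well defined for it. Deleting the points $t<s$ from $\cT$ changes $T$ with probability at most $\sum_{t<s}p_t$ and leaves finitely many conditions. Weak convergence and~\eqref{b1} now show that $\Pr(T=t)$ and $\mE[z(t);T=t]$ converge to their limiting counterparts. So $\mE T$ converges, and $\mE z(T)\to\mE W(T)=0$.
\end{proof}

We now define the strategy $\sigma_\eps$ for $0<\eps<1/2$. Put $\theta=1+\eps$ and $t_i=\theta^{-i}$, $i\ge0$. Before the control starts, draw a threshold $U$ with distribution function
\[
F(u)=\sin^2u,\qquad 0\le u\le\pi/2,
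\]
where $F=0$ to the left of this interval and $F=1$ to the right. Note that $\mE U=\pi/4$. For a positive integer $q$ put
\[
\beta_i=\min_{i\le j<i+q}\bigl(-v(t_j)\bigr),\qquad
B_i=\{t_i\beta_i\ge U\},\qquad A_i=\{-x(t_i)\ge U\}.
\]
Then $B_i\subset A_i$. The event $A_i$ says that the deficit has reached $U$. The event $B_i$ says that each of the last $q$ sample means is low enough to produce such a deficit. For a positive integer $I$ we take
\[
E_{t_i}=B_i\quad\text{for } i>I,\qquad E_{t_i}=A_i\quad\text{for }1\le i\le I.
\]
The integers $q$ and $I$ will depend only on $\eps$.

The proofs of the next two lemmas use nothing but~\eqref{b1}, so the lemmas also hold for the process $wt+W(t)$. The first relies on a quadratic majorant, the classical device for sharp Chebyshev inequalities~\cite{MO}.

\begin{Lemma}\label{L22}
One can choose $q=q(\eps)$ so that for all $w>0$
\[
w\Pr\Bigl(\bigcup_{i\ge0}B_i\Bigr)\le\frac{\pi}{4(1-\eps)}+2\eps.
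\]
\end{Lemma}

\begin{proof}
For $y>0$ define $u=u(y)\in(0,\pi/2)$ by $y=\tan u-u$, and put
\[
H(y)=y^2\cos^2u=(\sin u-u\cos u)^2.
\]
The function $H$ is increasing and $dH=y\,u\sin 2u\,du$. Therefore
\begin{equation}\label{b3}
\int_0^\infty\frac{dH(y)}{y}=\int_0^{\pi/2}u\sin2u\,du=\frac\pi4 .
\end{equation}
The function $F^{1/2}$ is concave on $[0,\infty)$, and its tangent at $u$ is $s\mapsto(y+s)\cos u$. Hence
\begin{equation}\label{b4}
F(s)\le H(y)(1+s/y)^2,\qquad s\ge0,\quad y>0.
\end{equation}
Put $Y=\eps^{-2}$ and choose $q$ so that $\theta^{-2q}\le\eps\cos^2u(Y)$. Then for $y\le Y$ we have $H(\theta^{-q}y)\le\theta^{-2q}y^2\le\eps H(y)$.

Consider the random variable
\[
Q=\sum_{j\ge0}\bigl(H(wt_j)-H(wt_{j+1})\bigr)\Bigl(1-\frac{v(t_j)}{w}\Bigr)^2 .
\]
By~\eqref{b1} and~\eqref{b3},
\[
w\,\mE Q\le\sum_{j\ge0}\frac{H(wt_j)-H(wt_{j+1})}{wt_j}\le\frac\pi4 .
\]
Let $wt_i\le Y$ and $\beta_i>0$. Keeping only the terms $i\le j<i+q$ and using~\eqref{b4}, we get
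\[
Q\ge(1-\eps)H(wt_i)(1+\beta_i/w)^2\ge(1-\eps)F(t_i\beta_i).
\]
If $\beta_i\le0$, then $F(t_i\beta_i)=0$. Since $U$ is independent of the incomes,
\[
w\Pr\Bigl(\bigcup_{wt_i\le Y}B_i\Bigr)=w\,\mE\sup_{wt_i\le Y}F(t_i\beta_i)\le\frac{\pi}{4(1-\eps)}.
\]
For the remaining indices we use $\Pr(B_i)\le\Pr(v(t_i)\le0)\le(w^2t_i)^{-1}$. Their contribution is at most $\sum_{wt_i>Y}(wt_i)^{-1}\le\theta/(\eps Y)\le2\eps$.
\end{proof}

\begin{Lemma}\label{L23}
There is $b_*=b_*(\eps)$, not depending on $I$, such that for $w=-b\le-b_*$
\[
b\,\mE T\le\theta^2\pi/4+\eps .
\]
\end{Lemma}

\begin{proof}
Fix $U$ and write $T=\sum_{i\ge1}\eps t_i\one\{T>t_i\}$. The terms with $t_i<\theta U/b$ add up to at most $\theta^2U/b$. There are at most $\log_\theta^+(b/U)$ other terms. For each of them $T>t_i$ implies that $B_i$ fails, so $\beta_i<b/\theta$. Then $v(t_j)-w>b\eps/\theta$ for some $j$ with $i\le j<i+q$. By Chebyshev's inequality this has probability at most $q\theta^{q+2}/(\eps^2b^2t_i)$. Averaging over $U$ gives
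\[
b\,\mE T\le\theta^2\frac\pi4+\frac{q\theta^{q+2}}{\eps b}\,\mE\log_\theta^+(b/U).
\]
The last term tends to zero as $b\to\infty$.
\end{proof}

To complete the definition of $\sigma_\eps$, choose $I$ so that $t_I\le\eps^3$ and $b_*t_I\le\eps$.

\begin{Theorem}\label{T21}
For every asymptotically Gaussian sequence $\cP_N\subset\cU_N$,
\[
\limsup_{N\to\infty}N^{-1/2}\sup_{P\in\cP_N}L_N(\sigma_\eps,P)\le\frac\pi4+O(\eps^{1/4}),
\]
with an absolute constant in the remainder. In particular, this holds for the class of all laws in $\cU_N$ with $|m|\ge\Delta$, for any fixed $\Delta>0$.
\end{Theorem}

\begin{proof}
It suffices to consider subsequences of laws along which $w$ has a finite or infinite limit.

Let $w\to+\infty$. Lemma~\ref{L22} and Chebyshev's inequality for $A_1,\dots,A_I$ give
\begin{equation}\label{b5}
w\Pr(T<1)\le\frac{\pi}{4(1-\eps)}+2\eps+\sum_{i=1}^I\frac1{wt_i}.
\end{equation}
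The sum tends to zero, and the claim follows from~\eqref{b2} and Lemma~\ref{L21}(a). If $w\to-\infty$, it follows in the same way from Lemma~\ref{L23}.

Let $w$ have a finite limit. Since $F(u)\le(u^+)^2$, we have
\begin{equation}\label{b6}
\Pr(A_i)\le t_i+(w^-t_i)^2 .
\end{equation}
As $U$ has a density, Lemma~\ref{L21}(b) applies. It remains to bound $l(T)$ for $x(t)=wt+W(t)$. For $w=0$ it is zero.

For $w>0$ the process ever reaches the level $-U$ with probability
\[
\mE e^{-2wU}=\frac{1+e^{-\pi w}}{2(1+w^2)}\le\frac1{1+w^2}.
\]
The rule can stop only if this level is reached. Hence $l(T)\le w/(1+w^2)\le1/2$.

Let $w=-b<0$. By Lemma~\ref{L23} we may assume $b<b_*$. Let $T'$ be the smallest of $t_I,\dots,t_1$ at which $A_i$ occurs, and let $T'=1$ if there is none. Then $T\le T'$ and $b\,\mE T'=-\mE x(T')$. Put $\Omega=\sup_i|W(t_i)-W(t_{i+1})|$, so that
\[
\mE\Omega^4\le3\sum_i(t_i-t_{i+1})^2\le3\eps.
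\]
If $T'=t_I$, then $-x(T')\le\eps+|W(t_I)|$. Otherwise the deficit at the preceding point $T'/\theta$ is less than $U$, and so
\[
-x(T')\le U+(1-\theta^{-1})bT'+\Omega .
\]
Taking expectations and rearranging gives
\[
l(T)\le b\,\mE T'\le\theta\bigl(\pi/4+(3\eps)^{1/4}+2\eps\bigr).\qedhere
\]
\end{proof}

\section{Lower Bound. Gaussian and Bernoulli Cases}\label{low}

In this section $\mu_m$ is either the Gaussian distribution with mean $m$ and unit variance or the distribution on $\{-1,1\}$ with mean $m$. We call the latter the Bernoulli case. The law of independent incomes is denoted by $\mu_m^N$.

The example is built on the tangency points in~\eqref{b4}. Fix $0<\eps<1/10$. Take equally spaced points $\eps=u_1<\dots<u_{J+1}=\pi/2-\eps$ with step $\omega\le\eps$, and put
\[
y_j=\tan u_j-u_j,\qquad \kappa_j=\frac{u_j}{y_j},\qquad
\gamma_j=\frac{y_j^{-1}-y_{j+1}^{-1}}{(1+\kappa_j)^2}.
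\]
The derivative of $-(\tan u-u)^{-1}$ at $u_j$ is $\tan^2u_j/y_j^2=(1+\kappa_j)^2$. Hence we can fix $J=J(\eps)$ so large that
\begin{equation}\label{c1}
\gamma_j\ge(1-\eps)\omega,\qquad j=1,\dots,J.
\end{equation}
Note that $J\omega=\pi/2-2\eps<2$.

For a mean $a>0$ put $w=N^{1/2}a$ and $n_j=\lfloor y_jN^{1/2}/a\rfloor$. Define vectors $h_1,\dots,h_J$ by
\[
h_{ji}=\begin{cases}-1,& i\le n_j,\\ n_j/(n_{j+1}-n_j),& n_j<i\le n_{j+1},\\ 0,& i>n_{j+1}.\end{cases}
\]
These are Helmert contrasts~\cite{Lan}; each describes a bad run followed by a recovery. They are orthogonal, since $h_j$ has zero sum and the later vectors are constant on its support. As $N^{1/2}/a\to\infty$, their entries are eventually bounded by a constant depending only on $\eps$. Also $|h_j|^{-2}=n_j^{-1}-n_{j+1}^{-1}$, whence
\begin{equation}\label{c2}
\frac{w}{(1+\kappa_j)^2a^2|h_j|^2}\to\gamma_j .
\end{equation}

We need two facts about independent identically distributed variables $s_1,\dots,s_n$ that take finitely many values and have zero mean and unit variance. Let $\cH$ be the linear span of the functions depending on at most three of them, and let $\Pi$ be the orthogonal projection onto $\cH$. The first fact is the correction argument of O'Donnell and Zhao~\cite{OZ}, written for a general finite alphabet.

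\begin{Lemma}\label{L31}
There is a constant $B$, depending only on the distribution of $s_1$, with the following property. Let $\psi\ge0$ be a function of $s_1,\dots,s_n$, and let $\zeta=B\|\Pi\psi-1\|_2$. Then there is a function $\chi$ with $0\le\chi\le2\zeta$ such that $\varphi=(\psi+\chi)/(1+\zeta)$ satisfies $\Pi\varphi=1$.
\end{Lemma}

\begin{proof}
By hypercontractivity on finite product spaces \cite[Chapter~10]{OD}, $\|g\|_2\le B\|g\|_1$ for all $g\in\cH$, where $B$ depends only on the smallest atom of the distribution of $s_1$. So the functional $g\mapsto\mE[(\psi-1)g]$ on $\cH$ is bounded by $\zeta\|g\|_1$. By the Hahn--Banach theorem it equals $\mE[\chi_0g]$ for some $\chi_0$ with $|\chi_0|\le\zeta$. Take $\chi=\zeta-\chi_0$.
\end{proof}

The second fact is a form of the classical approximation of symmetric polynomials by Hermite polynomials; compare~\cite{DM}. Put
\[
Z_j=|h_j|^{-1}\sum_ih_{ji}s_i,\qquad V_j=|h_j|^{-2}\sum_{i<i'}h_{ji}h_{ji'}s_is_{i'},
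\]
and for $\xi\in\mathbb R^J$ let
\[
\Psi(\xi)=\eps^{-J/2}\exp\bigl(-(\eps^{-1}-1)|\xi|^2/2\bigr).
\]
This is the density of $J$ independent centered Gaussian variables of variance $\eps$ with respect to the standard Gaussian measure.

\begin{Lemma}\label{L32}
If the distribution of $s_1$ is fixed, $n=n_{J+1}$ and $N^{1/2}/a\to\infty$, then
\[
\Bigl\|\Pi\Psi(Z)-1+(1-\eps)\sum_jV_j\Bigr\|_2\to0 .
\]
\end{Lemma}

\begin{proof}
For a unit vector $e\in\mathbb R^J$ we have $\langle e,Z\rangle=\sum c_is_i$ with $\sum c_i^2=1$ and $\max|c_i|\to0$. Consider the power sums $p_l=\sum(c_is_i)^l$. In every $L^p$, $p<\infty$, the sum $p_1$ is bounded, $p_2\to1$, and $p_l\to0$ for $l\ge3$. By Newton's identities, $k!$ times the $k$-th elementary symmetric polynomial in $\{c_is_i\}$ is a fixed polynomial in the power sums. At $p_2=1$, $p_3=p_4=\dots=0$ it becomes the Hermite polynomial $\mathrm{He}_k(p_1)$.

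Thus $\mathrm{He}_k(\langle e,Z\rangle)$ is within $o(1)$ in $L^2$ of a homogeneous multilinear polynomial of degree $k$ in $\{s_i\}$. For $k\ge4$ this polynomial is orthogonal to $\cH$. For $k=2$ we obtain $\|Z_j^2-1-2V_j\|_2\to0$.

The functions $\mathrm{He}_k(\langle e,\xi\rangle)$ span the Hermite polynomials of total degree $k$, and the Hermite expansion of $\Psi$ is
\[
\Psi(\xi)=1-\frac{1-\eps}2\sum_j(\xi_j^2-1)+\text{terms of degree at least }4 .
\]
So the assertion holds with $\Psi$ replaced by any partial sum $\Psi_K$, $K\ge2$. The vector $Z$ converges in distribution to a standard Gaussian one and has bounded moments of all orders. Hence $\|\Psi(Z)-\Psi_K(Z)\|_2$ converges to the Gaussian $L^2$ norm of $\Psi-\Psi_K$, which is small for large $K$. It remains to recall that $\Pi$ is a contraction.
\end{proof}

\begin{Lemma}\label{L33}
There are $a_0>0$ and $w_0<\infty$, depending only on $\eps$, with the following property. In the Bernoulli case let $a\in(0,a_0]$ be fixed. In the Gaussian case let $a=wN^{-1/2}$ with fixed $w\ge w_0$. Then for all large $N$ there is a three-wise independent law $P_a$ with marginals $\mu_a$ such that for every strategy
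\begin{equation}\label{c3}
N^{-1/2}L_N(\sigma,P_a)\ge\omega\sum_{j=1}^J\mu^N_{-\kappa_ja}(\tau\le n_j)-20\eps .
\end{equation}
Under $P_a$ the incomes numbered above $\eps N$ are mutually independent and independent of the earlier ones.
\end{Lemma}

\begin{proof}
Put $n=n_{J+1}$. Then $n/N\le y_{J+1}/w\le\eps$ if $w\ge w_0$ and $w_0$ is large. In the Bernoulli case $w\ge w_0$ for all large $N$.

\emph{Construction.} In the Bernoulli case put $\lambda=(1-a^2)^{-1/2}$ and $s(x)=\lambda(x-a)$; we require $a_0^2\le\eps$. In the Gaussian case put $\lambda=1$ and $s(x)=s_0(x-a)$. Here $s_0$ takes finitely many values, has zero mean and unit variance under $\mu_0$, and is close to the identity function in $L^2(\mu_0)$. It will be chosen depending on $\eps$ and $w$ only. In both cases the variables $s_i=s(\eta_i)$ have under $\mu_a^N$ a distribution that does not depend on $N$.

Let $\nu$ be the measure with masses
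\[
1,\qquad \frac1{\eps(1+\eps^2)},\qquad \frac{\eps^3}{1+\eps^2}
\]
at the points $1$, $-\eps$, $-1/\eps$. Its first and third moments vanish, and its second moment is $\nu_2=1+2\eps/(1+\eps^2)$. Put
\[
d_j=\lambda(1+\kappa_j)a,\qquad
f_{j,\alpha}=\prod_{i\le n}(1+\alpha d_jh_{ji}s_i),\qquad
\rho_j=\frac{(1-\eps)^2}{\nu_2d_j^2|h_j|^2},
\]
where $\alpha$ ranges over the atoms of $\nu$. If $a_0$ is small and $N$ is large, all the factors lie in $[0,2]$. So each $f_{j,\alpha}$ is the density of a product law with respect to $\mu_a^N$. By~\eqref{c2},
\begin{equation}\label{c4}
w\rho_j\to(1-\eps)^2\nu_2^{-1}\lambda^{-2}\gamma_j .
\end{equation}
In particular, $\nu(\mathbb R)\sum\rho_j\le\eps$ if $w_0$ and $N$ are large. Therefore the function
\[
\psi=(1-\eps)\Psi(Z)+\eps+\sum_j\rho_j\int(f_{j,\alpha}-1)\,\nu(d\alpha)
\]
satisfies $\psi\ge\sum_j\rho_jf_{j,1}\ge0$.

The projection $\Pi f_{j,\alpha}$ consists of the terms of degree at most three in $\alpha$. Integration with respect to $\nu$ removes those of degrees one and three, so
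\[
\Pi\Bigl[\rho_j\int(f_{j,\alpha}-1)\,\nu(d\alpha)\Bigr]=(1-\eps)^2V_j .
\]
By Lemma~\ref{L32}, $\|\Pi\psi-1\|_2\to0$. Take $\varphi$ from Lemma~\ref{L31}, and let $P_a$ have density $\varphi$ with respect to $\mu_a^N$. The conditional expectation of a bounded function of three incomes, given $s_1,\dots,s_n$, belongs to $\cH$. Hence $P_a$ and $\mu_a^N$ have the same three-dimensional marginals. The last assertion of the lemma holds because $\varphi$ depends only on the first $n$ incomes.

\emph{Probability of an early stop.} Under the density $f_{j,1}$ the first $n_j$ incomes are independent with distribution $(1-d_js)\mu_a$. In the Bernoulli case this is exactly $\mu_{-\kappa_ja}$. In the Gaussian case we use the subadditivity of the squared Hellinger distance. It bounds the total variation distance between the $n_j$-th powers of these two distributions by
\[
n_j^{1/2}\Bigl\|(1-d_js_0(x))^{1/2}-e^{-d_jx/2-d_j^2/4}\Bigr\|_{L^2(\mu_0)}.
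\]
As $N\to\infty$, this tends to $\frac12(1+\kappa_j)(y_jw)^{1/2}\|s_0(x)-x\|_{L^2(\mu_0)}$. Choose $s_0$ so that the limit is less than $\eps$ for all $j$. The event $\{\tau\le n_j\}$ depends only on the first $n_j$ incomes and the randomization. So in both cases
\begin{equation}\label{c5}
P_a(\tau\le n)\ge(1-o(1))\sum_j\rho_j\bigl(\mu^N_{-\kappa_ja}(\tau\le n_j)-\eps\bigr)^+ ,
\end{equation}
where $o(1)$ does not depend on the strategy.

\emph{Gain from the dependence.} Put $S_i=X_i-ai$ and $S^*=\max_{i\le n}|S_i|$. Since the later incomes are independent, $\mE S_\tau=\mE S_{\tau\wedge n}\le\mE S^*$ under $P_a$. For large $N$,
\[
\varphi\le\eps^{-J/2}+2+\sum_j\rho_j\int f_{j,\alpha}\,\nu(d\alpha).
\]
Under $\mu_a^N$, Doob's inequality gives $\mE S^*\le2n^{1/2}\le2(y_{J+1}N/w)^{1/2}$. Under $f_{j,\alpha}$ the incomes are independent, their variances are at most $2$, and their means differ from $a$ by at most $d_j|h_{ji}|/\eps$. Since $\sum_i|h_{ji}|=2n_j$, under this law
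\[
\mE S^*\le3n^{1/2}+2d_jn_j/\eps\le\bigl(3+2\lambda(1+\kappa_j)y_j/\eps\bigr)N^{1/2}.
\]
Together with~\eqref{c4} this gives $\mE S_\tau\le c(\eps)(N/w)^{1/2}$ under $P_a$, where $c(\eps)$ does not depend on $s_0$. Taking $w_0$ large, we get $\mE S_\tau\le\eps N^{1/2}$.

Finally, $L_N=a\,\mE(N-\tau)-\mE S_\tau$, so
\[
N^{-1/2}L_N(\sigma,P_a)\ge(1-\eps)\,w\,P_a(\tau\le n)-\eps .
\]
Substitute~\eqref{c5}, \eqref{c4} and~\eqref{c1}. Since $(1-\eps)^4\nu_2^{-1}\lambda^{-2}\ge1-7\eps$ and $J\omega<2$, we obtain~\eqref{c3}.
\end{proof}

\begin{Theorem}\label{T31}
For $0<\eps<1/10$,
\[
\liminf_{N\to\infty}N^{-1/2}R^M_N\bigl(\cG_N^3(\eps)\bigr)\ge\pi/4-12\eps .
\]
The same bound holds for three-wise independent incomes with values $\pm1$ whose mean belongs to a certain finite subset of $[-C,C]\setminus\{0\}$. This subset does not depend on $N$.
\end{Theorem}

\begin{proof}
Given a strategy, put $G_b(u)=\mu_{-b}^N(b\tau\le uN^{1/2})$. The probability in~\eqref{c3} is then $G_{\kappa_ja}(u_j)$. For independent incomes Wald's identity holds, and
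\begin{equation}\label{c6}
N^{-1/2}L_N(\sigma,\mu^N_{-a})=\int_0^\infty(1-G_a(u))\,du\ge\omega\sum_{j=1}^J\bigl(1-G_a(u_j)\bigr).
\end{equation}

We average over an almost scale-invariant prior, as in the Hunt--Stein argument; see~\cite{Kie}. Let $M=\lceil1/\eps\rceil$ and
\begin{equation}\label{c7}
a=a_*\kappa_1^{l_1}\cdots\kappa_J^{l_J},
\end{equation}
where $l_1,\dots,l_J$ are independent and uniform on $\{1,\dots,M\}$. In the Bernoulli case $a_*$ is a small constant, and in the Gaussian case it is a large constant times $N^{-1/2}$. Then for large $N$ Lemma~\ref{L33} applies to each of the finitely many values of $a$, and all of them are at most $C$.

Multiplication by $\kappa_j$ shifts $l_j$ by one. So the distributions of $a$ and $\kappa_ja$ differ by at most $\eps$ in total variation, and the averages of $G_{\kappa_ja}(u_j)$ and $G_a(u_j)$ differ by at most $\eps$. Adding~\eqref{c3} and~\eqref{c6}, we see that the average of
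\[
N^{-1/2}\bigl(L_N(\sigma,P_a)+L_N(\sigma,\mu^N_{-a})\bigr)
\]
is at least $(1-\eps)J\omega-20\eps\ge\pi/2-24\eps$. Hence one of these laws gives a scaled loss of at least $\pi/4-12\eps$.
\end{proof}

Theorem~\ref{T21} and the Bernoulli case of Theorem~\ref{T31} give a statement that involves no central limit theorem.

\begin{Corollary}\label{C31}
Let $\cU_N(\Delta)$ consist of the laws in $\cU_N$ with $|m|\ge\Delta$. The upper and the lower limits of $N^{-1/2}R_N^M(\cU_N(\Delta))$ as $N\to\infty$ both tend to $\pi/4$ as $\Delta\downarrow0$. The same is true for the subclasses of pairwise and of three-wise independent incomes with values $\pm1$.
\end{Corollary}

\section{Universality under a Higher Moment}\label{mom}

The example of Section~\ref{low} is possible only because no moment of the cumulative incomes above the second is controlled.

\begin{Theorem}\label{T41}
Let $\cP_N\subset\cU_N$ be asymptotically Gaussian. Suppose that for some $p>2$ and $A<\infty$ all the laws in these classes satisfy
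\begin{equation}\label{d1}
\mE|X_n-mn|^p\le An^{p/2},\qquad n=1,\dots,N.
\end{equation}
Then $\limsup N^{-1/2}R_N^M(\cP_N)\le r$. If each $\cP_N$ contains the laws of independent Gaussian incomes with unit variance and $|m|\le C$, then the limit exists and equals $r$.
\end{Theorem}

\begin{proof}
The second assertion follows from the first and~\eqref{a2}. To prove the first, we screen out distant means at a short initial stage and then use a Gaussian strategy.

Fix $\gamma$ with $p/(2p-2)<\gamma<1$, and put
\[
\alpha=\min\bigl(\gamma(p-1)-p/2,\ 1-\gamma\bigr)>0.
\]
By~\eqref{d1}, $\mE|v(t)-w|^p\le At^{-p/2}$. Markov's inequality gives
\begin{equation}\label{d2}
u\Pr(|v(t)-w|\ge u)\le At^\alpha\qquad\text{for }u\ge t^{-\gamma}.
\end{equation}
Fix $\eps>0$ and a small $t_*\in\{2^{-i}:i\ge1\}$, and put $c=2t_*^{-\gamma}$.

By~\eqref{a2}, for some $N_0$ there is a strategy whose scaled loss on $\Theta_{N_0,c}$ is at most $r+\eps$. Apply it to the variables $N_0^{1/2}\bigl(x(i/N_0)-x((i-1)/N_0)\bigr)$, $i\le N_0$. This gives a rule $T_0$ with values in $\{0,1/N_0,\dots,1\}$ such that $l(T_0)\le r+\eps$ for $x(t)=wt+W(t)$, $|w|\le c$.

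The rule $T_0$ is specified by its conditional stopping probabilities, which are compared with independent uniform variables. Approximate these probabilities by continuous $[0,1]$-valued functions in $L^2$ of the standard Gaussian measure. The likelihood ratios for $|w|\le c$ are bounded in this space. So we may assume that the stopping probabilities are continuous and that $l(T_0)\le r+2\eps$ for $|w|\le c$.

Define $T$ as follows. Let $\mathcal E$ be the event that $v(t)\le-t^{-\gamma}$ for some $t=2^{-i}\le t_*$, and let $\mathcal C=\{v(t_*)\ge t_*^{-\gamma}\}$. On $\mathcal E$, stop at the smallest such $t$. On $\mathcal C\setminus\mathcal E$, put $T=1$. Otherwise put $T=\max(t_*,T_0)$. This is a batch rule. In the following estimates the implied constants depend only on $A$ and $\alpha$.

For $w\ge0$, summing~\eqref{d2} with $u=w+t^{-\gamma}$ gives $w\Pr(\mathcal E)=O(t_*^\alpha)$. If $0\le w\le c$, the inequality $1-T\le\one_{\mathcal E}+1-T_0$ yields
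\begin{equation}\label{d3}
l(T)\le l(T_0)+O(t_*^\alpha).
\end{equation}
If $w>c$, then~\eqref{d2} with $u=w/2$ gives $w(1-\Pr(\mathcal C))\le2At_*^\alpha$. Hence $l(T)\le w\Pr(T<1)=O(t_*^\alpha)$.

Let $w=-b$ with $0<b\le c$. Then $T\le t_*+T_0+\one_{\mathcal C}$, where $bt_*\le2t_*^\alpha$ and, by~\eqref{d2}, $b\Pr(\mathcal C)\le At_*^\alpha$. So~\eqref{d3} holds again. If $b>c$, take the smallest $t=2^{-i}$ with $2t^{-\gamma}\le b$. Then $t\le t_*$ and $b\le4t^{-\gamma}$, and $T>t$ implies $v(t)-w\ge b/2$. Hence
\[
l(T)\le bt+b\Pr(T>t)\le(4+2A)t_*^\alpha .
\]

Now pass to a subsequence along which $w$ has a limit. If the limit is infinite, the above bounds show that Lemma~\ref{L21}(a) applies. If it is finite, Lemma~\ref{L21}(b) applies: for small $t$ we have $\Pr(v(t)\le-t^{-\gamma})\le4t^{2\gamma-1}$, and $\gamma>1/2$. In either case $\mE z(T)\to0$. If $|w|\le c$ along the subsequence, then $l(T_0)$ converges to its value for the Wiener process with drift, by the continuity of the stopping probabilities. Thus the upper limit of the scaled loss is at most $r+2\eps+O(t_*^\alpha)$. Let $\eps$ and $t_*$ tend to zero.
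\end{proof}

\begin{Corollary}\label{C41}
There is a sequence $\delta_N^0\to0$ such that~\eqref{a4} holds whenever $\delta_N\to0$ and $\delta_N\ge\delta_N^0$.
\end{Corollary}

\begin{proof}
For $k\ge4$ we have $\mE(X_n-mn)^4=3n^2$, and Theorem~\ref{T41} applies. For $k=2,3$ the upper bound follows from Theorem~\ref{T21}. Letting $\eps$ in Theorem~\ref{T31} decrease slowly with $N$, we obtain $\delta^0_N\to0$ with $\liminf N^{-1/2}R^M_N(\cG_N^3(\delta_N^0))\ge\pi/4$. It remains to note that $\cG_N^3(\delta_N^0)\subset\cG_N^3(\delta_N)\subset\cG_N^2(\delta_N)$.
\end{proof}

\begin{Remark}
No numerical work is needed to see that the two values in~\eqref{a4} differ. For independent Gaussian incomes, stop when $X_n\le-N^{1/2}/2$. If $m>0$, the martingale $e^{-2mX_n}$ bounds the scaled loss by $we^{-w}\le1/e$. If $m\le0$, the loss is at most $N^{1/2}/2+\mE\max_n|\eta_n|$. Hence $r\le1/2<\pi/4$.
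\end{Remark}

\section{Two Unknown Actions}\label{two}

Let both actions be unknown. The $n$-th application of action $\ell\in\{1,2\}$ brings the income $\eta_{\ell,n}$ with mean $m_\ell\in[-C,C]$. Fix $D_1,D_2>0$. Let $\cW_N(\Delta)$ be the class of laws for which the two sequences are independent of each other, the incomes within each sequence are uncorrelated with variances at most $D_\ell$, and $|m_1-m_2|\ge\Delta$. The loss is $N\max(m_1,m_2)$ minus the expected total income. We write $\tau_\ell$ for the number of applications of action $\ell$, and $S_{\ell,n}=\sum_{i\le n}(\eta_{\ell,i}-m_\ell)$.

\begin{Theorem}\label{T51}
The upper and the lower limits of $N^{-1/2}R^M_N(\cW_N(\Delta))$ as $N\to\infty$ both tend to
\[
\frac\pi4\bigl(D_1^{1/2}+D_2^{1/2}\bigr)\qquad\text{as }\Delta\downarrow0 .
\]
\end{Theorem}

\begin{proof}
In this proof the constants in $O(\eps)$ depend only on $D_1$ and $D_2$.

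\emph{Upper bound.} Let $\tau_\ell(g)$ be the stopping time of $\sigma_\eps$ applied to the sequence $D_\ell^{-1/2}(\eta_{\ell,n}-g)$. It is nonincreasing in $g$. Apply each action $N_1=\lceil N^{1/3}\rceil$ times, and call the one with the larger total the leader, breaking a tie arbitrarily. Continue with the leader until it has been applied $N_2=\lceil N^{3/4}\rceil$ times, and let $\hat g$ be its sample mean. Then apply the other action $\ell$ until it has been used at least $\tau_\ell(\hat g)$ times in all, or the horizon ends. Give the remaining moves to the leader.

Suppose that $a=m_1-m_2\ge\Delta$; the other case is symmetric. Put $\zeta=N^{-1/16}$. By Chebyshev's inequality, action~2 is the leader with probability $O(N^{-1/3})$. Outside an event of probability $O(N^{-5/8})$, the averages of the first $N_2$ incomes of both actions are within $\zeta$ of their means. In that case
\[
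\tau_2\le N_1+\tau_2(m_1-\zeta)+N_2\one\{2\text{ is the leader}\}+N\one\{\tau_1(m_2+\zeta)<N\}.
\]
Apply Lemma~\ref{L23} to the second term and~\eqref{b5} to the last. Uniformly on $\cW_N(\Delta)$ we get
\[
a\,\mE\tau_2\le\Bigl(\frac\pi4\bigl(D_1^{1/2}+D_2^{1/2}\bigr)+O(\eps)+o(1)\Bigr)N^{1/2}.
\]

The loss equals $a\,\mE\tau_2-\mE Y_{\tau_2}$, where $Y_n=S_{2,n}-(S_{1,N}-S_{1,N-n})$ and $\mE Y_n^2\le(D_1+D_2)n$. The variable $\tau_2$ takes $O(\ln N)$ values. Two applications of the Cauchy--Schwarz inequality give
\[
|\mE Y_{\tau_2}|\le\sum_n\bigl((D_1+D_2)\,n\Pr(\tau_2=n)\bigr)^{1/2}
=O\bigl((\ln N\cdot\mE\tau_2)^{1/2}\bigr).
\]
This is $o(N^{1/2})$, and the upper bound follows.

\emph{Lower bound.} We use $u_j$, $y_j$, $\kappa_j$, $\omega$ and $\nu$ from Section~\ref{low}. For an action $\ell$, a level $g$ and a gap $a>0$, define a law $P_{\ell,g,a}$ as follows. The other action $\ell'$ has the constant income $g$. Form the vectors $h_j\in\mathbb R^N$ with $n_j=\lfloor y_j(D_\ell N)^{1/2}/a\rfloor$, and put
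\[
d_j=(1+\kappa_j)a,\qquad
\rho_j=\frac{D_\ell}{\nu_2d_j^2|h_j|^2}\sim\frac{D_\ell^{1/2}\gamma_j}{\nu_2aN^{1/2}} .
\]
The incomes of action $\ell$ equal $g+a$ plus a noise vector. For each $j$ and each atom $\alpha$ of $\nu$, the noise equals $\alpha d_jh_j$ with probability $\rho_j\nu(\{\alpha\})$. With probability $N^{-2}$ it is a centered Gaussian vector whose covariance is $N^2D_\ell$ times the projection onto the orthogonal complement of $h_1,\dots,h_J$. Otherwise it is zero.

The noise has zero mean. Since the $h_j$ are orthogonal, its covariance is $D_\ell$ times the identity. Also $\mE\max_n|S_{\ell,n}|=O(1)$, so the loss is $a\,\mE\tau_{\ell'}+O(1)$ for every strategy.

Consider the strategy facing the constant income $g-b$ from action $\ell$ and the constant income $g$ from action $\ell'$. Let $G_\ell(g,b;u)$ be the probability that then $b\tau_\ell\le u(D_\ell N)^{1/2}$. Under $P_{\ell,g,a}$ the noise is zero with probability $1-o(1)$, and this event is treated as in~\eqref{c6}. If the noise is $d_jh_j$, the first $n_j$ incomes of action $\ell$ equal $g-\kappa_ja$. Then $\tau_{\ell'}\ge N-n_j$ with probability $G_\ell(g,\kappa_ja;u_j)$. These events are disjoint, so for large $N$
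\begin{equation}\label{e1}
\begin{aligned}
N^{-1/2}L_N(\sigma,P_{\ell,g,a})\ge{}&D_{\ell'}^{1/2}\omega\sum_j\bigl(1-G_{\ell'}(g+a,a;u_j)\bigr)\\
&+D_\ell^{1/2}\omega\sum_jG_\ell(g,\kappa_ja;u_j)-O(\eps).
\end{aligned}
\end{equation}

Draw $a$ according to~\eqref{c7}, and let $\mathcal A$ be the set of its possible values. Put $g=\sum_{a'\in\mathcal A}k_{a'}a'$, where the $k_{a'}$ are uniform on $\{1,\dots,M\}$ and independent of each other and of $a$. Take the constant $a_*$ so small that always $g+a\le C$. All these laws belong to $\cW_N(\Delta)$ if $\Delta\le\min\mathcal A$.

The distributions of $(g+a,a)$ and of $(g,\kappa_ja)$ are each within $\eps$ of that of $(g,a)$ in total variation. Average~\eqref{e1} and add the results for $\ell=1,2$. The terms containing $G_1$ and $G_2$ cancel up to $O(\eps)$, and the sum is at least $\frac\pi2(D_1^{1/2}+D_2^{1/2})-O(\eps)$. One of the laws gives at least half of this value.
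\end{proof}

\section{Discussion}\label{disc}

The universality of the Gaussian value extends well beyond independent incomes. With a suitable initial stage, it holds whenever the batch totals obey the central limit theorem and satisfy a moment bound of some order above two. It does not extend to order two. There the best guarantee is exactly $(\pi/4)(DN)^{1/2}$ asymptotically, even if every three incomes have the same joint distribution as in the Gaussian model.

The other main conclusion of~\cite{K19} survives. Our lower bounds allow arbitrary one-by-one processing, and they are matched to any fixed accuracy by strategies that see only the totals of $O(\ln N)$ batches.

The results have several restrictions. The unfavorable laws depend on $N$ and are not stationary. The incomes are numbered by the applications of an action, and the lower bounds are not claimed for incomes attached to calendar time, where a strategy could sample them at random moments. Finally, for the whole class $\cU_N$, with close means and without the central limit theorem, we have proved only the lower bound $\pi/4$. We do not know the exact constant for that class, nor the analogue of Theorem~\ref{T51} for three or more actions.

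\end{document}
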